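\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sens}{sens}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\HH}{\mathsf h}
\newcommand{\eps}{\varepsilon}
\title{Sample-Optimal Replicable Learning Is Not Local:\\Adaptive Probes, Constant-Depth Circuits,\\and the Cost of Low Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Zhang showed that strictly replicable learning of all Boolean functions on $d$ points takes $\Theta(d^2/(\eps\rho^2))$ samples at fixed confidence. The cost rises to $\Theta(d^3/(s\eps\rho^2))$ when fixed blocks of $s$ points are learned separately. We determine how much of this gap more flexible local learners can recover. Adaptivity recovers nothing: the block rate is optimal among all learners that inspect $s$ points per prediction in expectation. Constant-depth circuits of quasipolynomial size recover at most a polylogarithmic factor, even when all counts are supplied for free. One form of locality does allow a polynomial gain. If editing the data at two points may change $B$ other predictions in expectation, the optimal rate is $\Theta(d^3/((1+\sqrt{dB})\eps\rho^2))$. For constant $B>0$ the exponent is $5/2$, and a random-window learner attains it. The three lower bounds follow from one counting inequality for decision boundaries, which also gives the unrestricted quadratic bound without isoperimetry. The probe and circuit bounds extend to replicable coin testing and to public sampling of Bernoulli products.
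\end{abstract}

\section{Introduction}
When every labeling is allowed, the data at one point say nothing about the label at another. An ordinary learner can therefore treat the points one at a time. A replicable learner \cite{ILPS} must return the same function on two independent samples when its random seed is reused, and it gains by coordinating unrelated points. For the class $P_d$ of all Boolean functions on $d$ points, with an unknown marginal, Zhang \cite{Zhang} proved that full coordination needs order $d^2/(\eps\rho^2)$ samples. Coordination inside fixed disjoint blocks of size $s$ needs order $d^3/(s\eps\rho^2)$.

Blocks of logarithmic size give the polynomial-time learner of that paper. It leaves efficient learning at the quadratic rate open and reduces it to public sampling of Bernoulli products. Its block lower bound rests on a covariance estimate for disjoint views of the sample. The bound thus does not apply to overlapping neighborhoods, to neighborhoods chosen from the data, or to a shallow circuit that reads everything.

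\paragraph{The reach of the block bound.}
We show that the first two alternatives improve on blocks by at most a constant factor. The third improves by at most a polylogarithmic factor when the circuits have constant depth and quasipolynomial size. We also find a measure of locality for which the block guarantee can be improved polynomially, and we determine the exact improvement.

\paragraph{Two obstacles and how they are removed.}
First, overlapping predictions have no independence to exploit. A learner saves samples by making the decision boundaries of many predictions coincide, so that they fail to replicate together. We bound coincidences in two-dimensional slices. The boundaries of predictions $i$ and $j$ can meet in $\nu$ cells of a slice only if parameter $j$ can move boundary $i$ to $\nu$ different places.

Second, a prediction may switch many times along a line, so its boundary has to be selected. The selection must ignore isolated errors and must not move much more than the prediction does. We use isotonic regression for probes and recourse, and binary search for circuits.

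\paragraph{Contributions.}
The list omits the confidence term $\log(1/\delta)/\eps$, which is additive throughout.
\begin{enumerate}[leftmargin=*]
\item \textbf{The optimal rate for adaptive probes.}
With $s$ expected probes per prediction, the sample complexity is $\Theta(d^3/(s\eps\rho^2))$. A sample-optimal learner needs $\Omega(d)$ probes for a single prediction. See Theorem~\ref{thm:probe}.

\item \textbf{An unconditional circuit lower bound.}
Circuits of depth $k$ and size $G$ need
\[
\Omega\left(\frac{d^3}{\eps\rho^2(C\log G)^{k-1}\log^3(d/\rho)}\right)
\]
samples. See Theorem~\ref{thm:circuit}.

\item \textbf{The optimal rate for bounded recourse.}
With recourse $B$, the sample complexity is $\Theta(d^3/((1+\sqrt{dB})\eps\rho^2))$. At $B=1$ our learner saves a factor of order $\sqrt d$ over blocks of constant size. See Theorem~\ref{thm:recourse}.

\item \textbf{Samplers and coins.}
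The best Hellinger distortion of an $s$-probe public sampler for Bernoulli products is $\Theta(\sqrt{d/s})$. Replicably testing $m$ coins in constant depth and quasipolynomial size takes $m^{3-o(1)}$ flips when every coin has the same fixed budget. See Corollaries~\ref{cor:sampler} and~\ref{cor:coins}.
\end{enumerate}

\paragraph{Reading order.}
Section~\ref{sec:model} defines the three restrictions. Section~\ref{sec:lower} states the general inequality and its first consequences. Section~\ref{sec:impl} describes the new learner and the two further applications. Proofs are in the appendices.

\paragraph{Related work.}
The closest result is the fixed-block theorem \cite[Theorem 4.1]{Zhang}. From that paper we also take the square-root parameterization of masses, the use of an anchor point, and accuracy through a hard empirical-error budget. Earlier, Larsen et al.\ \cite{LMPS} proved a nearly $(\log|H|)^{3/2}$ lower bound for realizable finite classes. Karbasi et al.\ \cite{KVYZ} proved a cubic bound for a restricted class of coin testers that handle the coins separately.

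Hopkins et al.\ \cite{HIKLY} related replicable estimation to tilings of small surface area. Our learner uses the periodic spherical-cube rounding of Kindler, O'Donnell, Rao, and Wigderson \cite{KORW}; the random windows placed before it are our addition. Braverman and Minzer \cite{BM} showed that a different restriction, permutation symmetry, also rules out spherical cubes.

Our probe model follows local computation algorithms \cite{RTVX}. The quantity that controls it is the product-space influence of Bourgain et al.\ \cite{BKKKL}. The $\ell_1$ contraction of isotonic regression is classical, and we prove the form we need by the argument of Crandall and Tartar \cite{CT}. For circuits we use Rossman's form \cite{Rossman} of H\aa stad's switching lemma \cite{Hastad}. The connection between random restrictions and sensitivity tails appears in \cite{GSTW}.

\section{Model and notation}\label{sec:model}
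A realizable distribution draws $x\in[d]$ from an unknown marginal and labels it by an unknown member of $P_d=\{0,1\}^{[d]}$. A learner $A(S;r)$ receives $n$ independent observations $S$ and an independent seed $r$. It is \emph{valid} if, for every realizable distribution, its error exceeds $\eps$ with probability at most $\delta$, and
\[
\Pr_{S,S',r}[A(S;r)\ne A(S';r)]\le\rho
\]
for independent samples $S,S'$. We assume $d\ge3$ and use the parameter range of \cite{Zhang}:
\begin{equation}\label{eq:domain}
0<\eps\le1/16,\qquad 0<\delta,\rho\le10^{-4}.
\end{equation}

There are two kinds of \emph{probe}. One names a point and returns the positions and labels of all observations at that point. The other names a position and returns the observation there.

\begin{definition}[Three forms of locality]\label{def:local}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item A learner \emph{uses $s$ probes} if, for each $r$ and $x$, a decision tree over probes computes $A(S;r)(x)$, and the expected number of probes is at most $s$. The expectation is over $S$ and $r$, for each $x$ and each realizable distribution.
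\item Let $T$ be a set of two points. Two consistently labeled samples are \emph{$T$-neighbors} if, at every position where they differ, both observations are at points of $T$. A learner has \emph{recourse $B$} if, for every $T$ and all $T$-neighbors $S,S'$,
\[
\E_r\,\#\{x\notin T:A(S;r)(x)\ne A(S';r)(x)\}\le B.
\]
\item A learner has \emph{depth $k$ and size $G$} if, for each $r$ and $x$, an unbounded-fan-in AND/OR circuit of depth at most $k$ with at most $G$ gates computes $A(S;r)(x)$. Each input of the circuit is an arbitrary Boolean function of the answer to one probe. We take $k,G\ge2$.
\end{enumerate}
\end{definition}
Trees and circuits may depend on the seed in any way. In particular, a circuit pays nothing for randomness or for counting the observations at a point.

Write $\HH(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Then $\TV\le\HH$, and $\HH^2$ is subadditive over products. The map $\clip$ projects a real number onto $[0,1]$. All logarithms are natural, and $c,C$ and all implicit constants are absolute.

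\section{Lower-bound modules and their guarantees}\label{sec:lower}
\subsection{Sign experiments: count the places a boundary can reach}
A \emph{sign experiment} produces finite-valued data $S(t,\omega)$ from a parameter $t\in[-1,1]^m$ and noise $\omega$, whose law does not depend on $t$. The laws $\mathsf P_t$ of the data satisfy
\[
\TV(\mathsf P_t,\mathsf P_{t'})\le L\|t-t'\|_2.
\]
A \emph{solver} is a seeded map from data to $\{0,1\}^m$. Write $F(t,\omega,r)$ for its output on $S(t,\omega)$. We require that it be $\rho$-replicable under every $\mathsf P_t$, with $0<\rho\le10^{-4}$, and that for uniform $t$,
\begin{equation}\label{eq:sign}
\frac1m\sum_{i=1}^m\Pr_{t,\omega,r}[F_i(t,\omega,r)\ne\ind\{t_i>0\}]\le\frac1{10}.
\end{equation}
Let $\alpha_{ij}$ be the probability, over $\omega$, $r$ and the other coordinates of a uniform $t$, that $F_i$ is a nonconstant function of $t_j$. We assume these events are measurable, as they are in all our applications.

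\begin{theorem}[Locality inequality]\label{thm:main}
Every solver satisfies
\[
L^2\ge2^{-22}\,\frac{m^2}{\rho^2\min\{m,\sigma\}}
\]
for each of the following choices of $\sigma$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\sigma=1+\frac2m\sum_{i\ne j}\alpha_{ij}$, where the sum is over ordered pairs.
\item $\sigma=1+3\sqrt{mB}$, provided that for every $j$ and all $t,t'$ differing only in coordinate $j$,
\[
\sum_{i:\,i\ne j}\Pr_{\omega,r}[F_i(t,\omega,r)\ne F_i(t',\omega,r)]\le B.
\]
\item $\sigma=(C\log G)^{k-1}\log^3(m/\rho)$, provided that each map $t\mapsto F_i(t,\omega,r)$ has a circuit of depth $k\ge2$ and size $G\ge2$ whose inputs are functions of single coordinates of $t$.
\end{enumerate}
\end{theorem}
Appendices~\ref{app:count} and~\ref{app:locators} prove the theorem. The minimum with $m$ gives a bound for unrestricted solvers. Applied to learning, it recovers the order $d^2/(\eps\rho^2)$ of \cite[Theorem 3.2]{Zhang} without the Brunn--Minkowski inequality.

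\subsection{Adaptive probes: match the fixed blocks}
A prediction that never probes a group of observations cannot depend on them. Part (a) therefore applies to decision trees. It covers trees that occasionally read the whole sample, since only their expected cost enters.

\begin{theorem}[Optimal probe--sample trade-off]\label{thm:probe}
For $1\le s\le d$ and \eqref{eq:domain}, the least sample size of a valid learner for $P_d$ that uses $s$ probes is
\[
\Theta\left(\frac{d^3}{s\eps\rho^2}+\frac{\log(1/\delta)}\eps\right).
\]
\end{theorem}
The upper bound is Zhang's block learner. Appendix~\ref{app:learning} proves the lower bound.

\subsection{Constant depth: read everything and gain little}
A shallow circuit can depend on every point, so the probe bound does not apply to it. Part (c) uses the fact that it is rarely sensitive to many points at once.

\begin{theorem}[Circuit--sample trade-off]\label{thm:circuit}
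On \eqref{eq:domain}, a valid learner for $P_d$ of depth $k$ and size $G$ has
\[
n\ge\frac{c\,d^3}{\eps\rho^2(C\log G)^{k-1}\log^3(d/\rho)}.
\]
In particular, $n=O(d^2/(\eps\rho^2))$ forces $\log G=\Omega\bigl((d/\log^3(d/\rho))^{1/(k-1)}\bigr)$.
\end{theorem}
This is also proved in Appendix~\ref{app:learning}. Blocks of size one attain the cubic rate with one circuit input per prediction. The bound is thus tight up to polylogarithmic factors and the confidence term when $k$ is fixed and $G$ is quasipolynomial in $d/\rho$.

\section{Implementation modules and their guarantees}\label{sec:impl}
\subsection{Random windows: coordinate only the undecided points}\label{sec:window}
Fix a width $0<\theta\le1$ and put $\eta=\sqrt{\eps/(8d)}$. Let $n_x$ be the number of observations at $x$. With shared independent uniforms $U_x\in[0,1]$, set
\[
z_x=\sqrt{n_x/n},\qquad y_x=\clip\left(\frac{z_x/\eta-U_x}{\theta}\right).
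\]
Round $y$ as in \cite{KORW}. Let $g(v)=\prod_x2\sin^2(\pi v_x)$, and take a shared sequence of independent uniform pairs $(V,W)\in[0,1)^d\times[0,2^d]$. Accept the first pair with $W\le g(y+V)$, and put $\mathcal R(y)=\lfloor y+V\rfloor$. Predict the observed label at $x$ if $\mathcal R(y)_x=1$, and zero otherwise.

Call $x$ \emph{open} if $0<y_x<1$. This has probability at most $\theta$. Only an open point can be affected by other points. Since $g$ is periodic, an edited point can affect others only if it is open before or after the edit. An interaction therefore has probability $O(\theta^2)$, while the sample size grows only by a factor $1/\theta$.

\begin{theorem}[Optimal recourse--sample trade-off]\label{thm:recourse}
The window learner has recourse $4\theta^2d$ and is valid when
\begin{equation}\label{eq:budget}
n\ge\max\left\{\frac{640d^2}{\theta\eps\rho^2},\ \frac{8(d\log2+\log(1/\delta))}\eps\right\}.
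\end{equation}
For $0\le B\le d$ and \eqref{eq:domain}, the least sample size of a valid learner for $P_d$ with recourse $B$ is
\[
\Theta\left(\frac{d^3}{(1+\sqrt{dB})\,\eps\rho^2}+\frac{\log(1/\delta)}\eps\right).
\]
\end{theorem}
Appendix~\ref{app:learning} proves the lower bound and Appendix~\ref{app:window} the upper bound. At the quadratic sample rate, some edit at two points must change $\Omega(d)$ unrelated predictions in expectation.

\subsection{Samplers and coins: transfer the obstruction}
A \emph{public product sampler of distortion $D\ge1$} maps $p\in[0,1]^d$ and a seed to $\{0,1\}^d$. Its output law is within $\zeta=10^{-5}$, in total variation, of the product law $\mathrm{Ber}(p)$. On inputs $p,p'$ with the same seed, its outputs differ with probability at most $D\,\HH(\mathrm{Ber}(p),\mathrm{Ber}(p'))+\zeta$. This is the interface of \cite[Theorem 4.3]{Zhang}, required here for all Bernoulli products. A probe now returns one number $p_x$.

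\begin{corollary}[Local public samplers]\label{cor:sampler}
For $1\le s\le d$, the least distortion attainable with $s$ expected probes per output bit, on every input, is $\Theta(\sqrt{d/s})$. Circuits of fixed depth and size quasipolynomial in $d$ have distortion at least $\sqrt d/\operatorname{polylog}d$.
\end{corollary}

In the coin problem, each of $m$ coins with unknown biases $p_j$ is flipped $n$ times. With probability at least $0.99$, the tester must report the sign of $p_j-1/2$ for all coins with $|p_j-1/2|\ge\eps$. Its whole answer must be $\rho$-replicable for every bias vector. A probe returns all flips of one coin.

\begin{corollary}[Local coin testers]\label{cor:coins}
Let $\eps\le1/64$ and $\rho\le10^{-4}$. A tester using $s\ge1$ expected probes per answer needs $mn\ge cm^3/(s\eps^2\rho^2)$ flips. For depth $k$ and size $G$, the same bound holds with $s=(C\log G)^{k-1}\log^3(m/\rho)$.
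\end{corollary}
The proofs are in Appendices~\ref{app:window} and~\ref{app:learning}, respectively. The second corollary does not cover testers that choose the number of flips adaptively, which are studied in \cite{HIKLY}.

\section{Conclusion}
Zhang's block rate is optimal for all adaptive local learners, and nearly optimal for small constant-depth circuits. Under a recourse constraint the rate can be improved, and random windows attain the full improvement. We do not determine the exact power of $\log G$ in the circuit bound, and we prove no lower bound for general polynomial-time learners.

\appendix
\section{Proof map and result index}
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Result & Ingredients & Appendix\\
\midrule
Counting inequality, Lemma~\ref{lem:count} & Lemma~\ref{lem:energy} & \ref{app:count}\\
Theorem~\ref{thm:main}(a),(b) & Lemmas~\ref{lem:count}, \ref{lem:iso}, \ref{lem:isoloc} & \ref{app:locators}\\
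Theorem~\ref{thm:main}(c) & Lemmas~\ref{lem:count}, \ref{lem:tail}, \ref{lem:search} & \ref{app:locators}\\
Lower bounds for learners and coins & Theorem~\ref{thm:main} & \ref{app:learning}\\
Window learner & Lemma~\ref{lem:round} & \ref{app:window}\\
Corollary~\ref{cor:sampler} & Theorems~\ref{thm:probe}, \ref{thm:circuit} & \ref{app:window}\\
\bottomrule
\end{tabular}
\end{center}

\section{The counting inequality}\label{app:count}
This appendix shows that a solver with small $L$ must have mobile decision boundaries. Fix a solver and an even integer $\ell\ge2$. Draw $a$ uniformly from $[\ell]^m$ and an offset $\xi$ uniformly from $(0,1)^m$, independently of each other and of $r$. Put
\[
t(a)_i=-1+2(a_i-\xi_i)/\ell.
\]
Then $t(a)$ is uniform on $[-1,1]^m$, and $t(a)_i>0$ exactly when $a_i>\ell/2$. Suppressing $r$ and $\xi$, write
\[
Q_t(f)=\Pr_\omega[F(t,\omega,r)=f],\qquad u_i(a)=\Pr_\omega[F_i(t(a),\omega,r)=1].
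\]

A grid point $a$ is \emph{settled} if $Q_{t(a)}(f)\ge7/8$ for some $f$. For $a_i<\ell$, the edge $(a,a+e_i)$ is \emph{quiet} if some $f$ has $Q_{t(a)}(f)\ge7/8$ and $Q_{t(a+e_i)}(f)>3/4$. Otherwise the edge is \emph{active}. On a quiet edge in direction $i$,
\begin{equation}\label{eq:quiet}
u_i\le1/4\text{ at both ends}\quad\text{or}\quad u_i\ge3/4\text{ at both ends}.
\end{equation}

\begin{lemma}[Few active edges leave settled points]\label{lem:energy}
We have $\Pr[a\text{ is not settled}]\le8\rho$, and
\[
\sum_i\Pr[a\text{ is settled},\ a_i<\ell,\ (a,a+e_i)\text{ is active}]\le2^{11}\rho L^2/\ell^2.
\]
\end{lemma}
\begin{proof}
Let $q(t)=\max_fQ_t(f)$. Two runs with seed $r$ agree with probability $\sum_fQ_t(f)^2\le q(t)$. Hence $\E(1-q(t))\le\rho$, and Markov's inequality gives the first claim.

For each seed, $\psi=\min\{q,7/8\}$ is $L$-Lipschitz. Its gradient vanishes almost everywhere on $\{q\ge7/8\}$. For uniform $t$ this gives $\E\|\nabla\psi(t)\|^2\le8\rho L^2$.

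Suppose $a$ is settled with output $f$ and $(a,a+e_i)$ is active. By continuity, $Q_t(f)=3/4$ somewhere on the corresponding segment, whose length is $w=2/\ell$. At that point $\psi=3/4$, while $\psi(t(a))=7/8$. Cauchy--Schwarz gives
\[
1\le64w\int_0^w\bigl(\partial_i\psi(t(a)+be_i)\bigr)^2\,db.
\]
For each $b\in[0,w]$, the law of $t(a)+be_i$ restricted to $\{a_i<\ell\}$ is dominated by the uniform law on the cube. Taking expectations and summing over $i$ gives the bound $64w^2\cdot8\rho L^2$.
\end{proof}

\begin{definition}[Locators and mobility]
A \emph{locator} consists of maps $\tau_i:[\ell]^m\to\{0,\ldots,\ell\}$, one for each $i\in[m]$, where $\tau_i(a)$ does not depend on $a_i$. The maps may depend on $r$, $\xi$, and further randomness, all independent of $a$. The map $\tau_i$ \emph{succeeds} at $a$ if $1\le\tau_i(a)<\ell$ and, on the line through $a$ in direction $i$, the edge from position $\tau_i(a)$ to position $\tau_i(a)+1$ is active. We require
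\[
\frac1m\sum_i\Pr[\tau_i\text{ succeeds at }a]\ge\frac12.
\]
For $j\ne i$, let $\nu_{ij}$ be the number of distinct values of $\tau_i$ as $a_j$ ranges over $[\ell]$ with everything else fixed. The \emph{mobility} of the locator is
\[
\mu=\frac1{m\ell}\sum_{i\ne j}\E(\nu_{ij}-1).
\]
Since $\nu_{ij}\le\ell$, we always have $1+\mu\le m$.
\end{definition}

\begin{lemma}[Counting inequality]\label{lem:count}
If some locator has $256\rho\ell(1+\mu)\le m$, then $L^2\ge2^{-13}m\ell/\rho$.
\end{lemma}
\begin{proof}
Let $E_i=\{a_i=\tau_i(a)\}$, and let $X$ count the indices for which $E_i$ holds and $\tau_i$ succeeds. Put $x=m/\ell$. The value and the success of $\tau_i$ are independent of $a_i$. Therefore $\Pr[E_i]\le1/\ell$ and $\E X\ge x/2$.

For $i\ne j$, fix everything except $(a_i,a_j)$. On $E_i$, the coordinate $a_i$ is one of the $\nu_{ij}$ values of $\tau_i$. On $E_j$, it determines $a_j$. So at most $\nu_{ij}$ of the $\ell^2$ pairs lie in $E_i\cap E_j$. It follows that
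\[
\E X^2\le x+\sum_{i\ne j}\frac{\E\nu_{ij}}{\ell^2}\le x(1+\mu)+x^2.
\]
The hypothesis and $\rho\le1/256$ give $8\rho\,\E X^2\le x^2/16$. By Cauchy--Schwarz and Lemma~\ref{lem:energy}, unsettled points contribute at most $x/4$ to $\E X$. At a settled point, $X$ is at most the number of active edges $(a,a+e_i)$. The same lemma now yields $x/4\le2^{11}\rho L^2/\ell^2$.
\end{proof}

\section{Two locators}\label{app:locators}
We now build locators of small mobility. For $b\in[\ell]$, write $a^{i\to b}$ for $a$ with coordinate $i$ set to $b$. Let $b^-$ be uniform on $\{1,\ldots,\ell/2\}$ and $b^+$ uniform on $\{\ell/2+1,\ldots,\ell\}$, independently of everything else. Then \eqref{eq:sign} reads
\begin{equation}\label{eq:halves}
\frac1m\sum_i\E\bigl[u_i(a^{i\to b^-})+1-u_i(a^{i\to b^+})\bigr]\le\frac15.
\end{equation}
We also write $a^{(j)}$ for $a$ with coordinate $j$ resampled uniformly.

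\subsection{Isotonic regression}
For $v\in[0,1]^\ell$ and $\lambda\in[0,1]$, let $\tau(v,\lambda)$ be the least minimizer of
\[
\Phi(b)=\sum_{h=1}^b(v_h-\lambda),\qquad b\in\{0,\ldots,\ell\}.
\]

\begin{lemma}[Monotonicity and contraction]\label{lem:iso}
The value $\tau(v,\lambda)$ is nonincreasing in each $v_h$. Moreover,
\[
\int_0^1\tau(v,\lambda)\,d\lambda=\ell-\sum_hv_h,\qquad
\int_0^1|\tau(v,\lambda)-\tau(v',\lambda)|\,d\lambda\le\|v-v'\|_1.
\]
\end{lemma}
\begin{proof}
Increasing $v$ adds a nondecreasing function to $\Phi$. This cannot move the least minimizer to the right. As a function of $\lambda$, the minimum of $\Phi$ is piecewise linear with slope $-\tau(v,\lambda)$. It equals $0$ at $\lambda=0$ and $\sum_hv_h-\ell$ at $\lambda=1$, which proves the identity. Finally, both $\tau(v,\lambda)$ and $\tau(v',\lambda)$ lie between $\tau(v\vee v',\lambda)$ and $\tau(v\wedge v',\lambda)$. Apply the identity to these two vectors.
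\end{proof}

\begin{lemma}[Isotonic locator]\label{lem:isoloc}
There is a locator with $\mu\le\frac2m\sum_{i\ne j}\alpha_{ij}$. Under the hypothesis of Theorem~\ref{thm:main}(b), it also has $\mu\le\sqrt{8mB}$.
\end{lemma}
\begin{proof}
Draw $\lambda$ uniformly from $(0,1)$. Define $v^i(a)\in[0,1]^\ell$ and $\tau_i$ by
\[
v^i(a)_h=\clip\bigl(2u_i(a^{i\to h})-1/2\bigr),\qquad \tau_i(a)=\tau(v^i(a),\lambda).
\]

\textit{Success.} Write $v=v^i(a)$ and $\tau=\tau_i(a)$. Let $v^-$ and $v^+$ be the averages of $v$ over its first and second halves. If $v^-<\lambda<v^+$, then $\Phi(\ell/2)$ is smaller than both $\Phi(0)$ and $\Phi(\ell)$. Thus $1\le\tau<\ell$, and minimality gives $v_\tau\le\lambda\le v_{\tau+1}$. On a quiet edge, \eqref{eq:quiet} would make these two entries both zero or both one. The edge is therefore active. Success has conditional probability at least $v^+-v^-$.

For $u\in[0,1]$ we have $\clip(2u-1/2)\le2u$ and $1-\clip(2u-1/2)\le2(1-u)$. By \eqref{eq:halves}, the average success probability is at least $3/5$.

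\textit{First mobility bound.} Fix $j\ne i$. Let $\underline v$ and $\overline v$ be the coordinatewise minimum and maximum of $v^i(a)$ as $a_j$ varies. All values of $\tau_i$ are then integers between $\tau(\overline v,\lambda)$ and $\tau(\underline v,\lambda)$. Lemma~\ref{lem:iso} gives
\[
\E_\lambda(\nu_{ij}-1)\le\sum_h(\overline v_h-\underline v_h).
\]
The $h$th summand is at most twice the probability over $\omega$ that $F_i$ is nonconstant in $t_j$, with the other coordinates those of $t(a^{i\to h})$. Averaging gives $\E(\nu_{ij}-1)\le2\ell\alpha_{ij}$.

\textit{Second mobility bound.} The distances from any integer to $\nu$ distinct integers sum to at least $\lfloor\nu^2/4\rfloor\ge(\nu-1)^2/4$. Each of the $\nu_{ij}$ values of $\tau_i$ occurs with probability at least $1/\ell$ when $a_j$ is resampled. Together with Lemma~\ref{lem:iso}, this gives
\[
\frac{\E(\nu_{ij}-1)^2}{4\ell}\le\E|\tau_i(a)-\tau_i(a^{(j)})|
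\le2\ell\,\E|u_i(a)-u_i(a^{(j)})|.
\]
The parameters $t(a)$ and $t(a^{(j)})$ differ only in coordinate $j$ and are independent of $r$. Hence the last expectations sum over $i\ne j$ to at most $B$. For each $j$, Cauchy--Schwarz now gives $\sum_{i:\,i\ne j}\E(\nu_{ij}-1)\le\ell\sqrt{8mB}$. Sum over $j$ and divide by $m\ell$.
\end{proof}

\subsection{Binary search}
We use the following theorem \cite{Rossman}. Let a Boolean function $f$ have an AND/OR circuit over literals of depth $k\ge2$ with at most $G\ge2$ gates. Leave each variable free independently with probability $p$, and fix the others uniformly. For every positive integer $h$, the restricted function has decision-tree depth at least $h$ with probability at most $(p\Lambda)^h$. Here $\Lambda=(C_0\log G)^{k-1}\ge1$ and $C_0$ is absolute.

Let $\sens(f,y)$ be the number of single-bit flips of $y$ that change $f(y)$.

\begin{lemma}[Sensitivity tail]\label{lem:tail}
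For $N$ such functions and a uniform input $y$,
\[
\E\max_{b\le N}\sens(f_b,y)\le e\Lambda(\log(2N)+2).
\]
\end{lemma}
\begin{proof}
Take $p=1/(e\Lambda)$ and use $y$ to fix the variables that are not free. The restricted decision-tree depth is at least the number of free variables that are sensitive at $y$. If $\sens(f,y)\ge h/p$, this number is binomial with mean at least $h$. It is then at least $h$ with probability at least $1/2$. Thus $\Pr[\sens(f,y)\ge e\Lambda h]\le2e^{-h}$. A union bound shows that the expected maximum is at most
\[
e\Lambda\Bigl(1+\sum_{h\ge1}\min\{1,2Ne^{-h}\}\Bigr)\le e\Lambda(\log(2N)+2).\qedhere
\]
\end{proof}

\begin{lemma}[Search locator]\label{lem:search}
Under the hypothesis of Theorem~\ref{thm:main}(c), there is a locator with $\mu=O(\Lambda\log^3\ell)$.
\end{lemma}
\begin{proof}
Let $R$ be the least odd integer that is at least $8\log(10\ell)$. Draw independent copies $\omega_1,\ldots,\omega_R$ of the noise. Let $M_i(a)$ be the majority of the bits $F_i(t(a),\omega_h,r)$, $h\le R$.

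Start with the integer interval $[b^-,b^+]$. While its length exceeds one, evaluate $M_i(a^{i\to b})$ at its midpoint $b$, rounded down. Move the left end to $b$ if the value is zero, and move the right end to $b$ otherwise. Let $\tau_i(a)$ be the final left end.

\textit{Success.} Markov's inequality and \eqref{eq:halves} show that $M_i$ is zero at $b^-$ and one at $b^+$, except with probability at most $2/5$ on average over $i$. In that case $M_i$ differs at the two ends of the final edge. By Hoeffding's inequality, except with probability $\ell e^{-R/8}\le1/10$, the whole line has $M_i=0$ wherever $u_i\le1/4$ and $M_i=1$ wherever $u_i\ge3/4$. When both events hold, \eqref{eq:quiet} shows that the final edge is active. The average success probability is at least $1/2$.

\textit{Mobility.} At least $\nu_{ij}-1$ choices of $a_j$ change $\tau_i$. Hence
\[
\E(\nu_{ij}-1)/\ell\le\Pr[\tau_i(a)\ne\tau_i(a^{(j)})].
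\]
Fix $i,r,\xi,b^\pm$ and the noise copies. Generate $a$ from two independent uniform grid points $a^0,a^1$ and uniform bits $y$, by setting $a_j=a_j^{y_j}$. Flipping $y_j$ then produces a pair with the law of $(a,a^{(j)})$.

Condition also on $a^0,a^1$. Every circuit input becomes a constant or a literal in $y$. So each of the $\ell R$ bits $F_i(t(a^{i\to b}),\omega_h,r)$ has a circuit over literals of depth $k$ and size $G$. The search reads at most $R\lceil\log_2\ell\rceil$ of these bits, and a flip of $y_j$ changes its result only by changing a bit that it read. Lemma~\ref{lem:tail} gives
\[
\sum_{j:\,j\ne i}\Pr[\tau_i(a)\ne\tau_i(a^{(j)})]
\le R\lceil\log_2\ell\rceil\cdot e\Lambda(\log(2\ell R)+2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\sigma'=\min\{m,\sigma\}$ and $\ell=2\lfloor m/(512\rho\sigma')\rfloor$. Since $512\rho<1$,
\[
\frac m{512\rho\sigma'}\le\ell\le\frac m{256\rho\sigma'}.
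\]
Lemma~\ref{lem:isoloc} supplies a locator with $1+\mu\le\sigma$ in cases (a) and (b). Lemma~\ref{lem:search} does so in case (c) for a sufficiently large $C$, because $\ell\le m/\rho$ and $k\ge2$. Also $1+\mu\le m$. Thus $256\rho\ell(1+\mu)\le m$, and Lemma~\ref{lem:count} gives $L^2\ge2^{-22}m^2/(\rho^2\sigma')$.
\end{proof}

\section{Lower bounds for learners and coin testers}\label{app:learning}
\subsection{A paired realizable family}
Let $m=\lfloor(d-1)/2\rfloor\ge d/4$. Pair each point $j\in[m]$ with the point $m+j$, and use $2m+1$ as an anchor. Define
\[
\vartheta(b)=\frac\pi2\max\{-1,\min\{1,32b\}\}.
\]
For each of the $n$ positions, the noise $\omega$ contains an independent slot and an independent uniform $W\in[0,1]$. The slot equals each $j\in[m]$ with probability $16\eps/m$, and equals $0$ otherwise. Slot $0$ produces the observation $(2m+1,0)$. Slot $j$ produces
\[
(j,\ind\{t_j>0\})\ \text{ if }W<\sin^2\vartheta(t_j),\qquad (m+j,0)\ \text{ otherwise}.
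\]
This defines $S(t,\omega)$, an independent sample from a realizable distribution $D_t$.

The square roots of the three probabilities in pair $j$ are
\[
\sqrt{16\eps/m}\,\bigl((\sin\vartheta)_+,\ (-\sin\vartheta)_+,\ \cos\vartheta\bigr),\qquad\vartheta=\vartheta(t_j).
\]
The vector in parentheses is $1$-Lipschitz in $\vartheta$, and $\vartheta$ is $16\pi$-Lipschitz. Hence $\HH(D_t,D_{t'})^2\le4096\pi^2\eps\|t-t'\|^2/m$. We may take $L^2=2^{16}n\eps/m$.

A valid learner, restricted to its predictions on $[m]$, is a solver. To check \eqref{eq:sign}, note that each $j$ with $|t_j|\ge1/32$ has mass $16\eps/m$. An accurate output mislabels at most $m/16$ such points. The average sign error is at most $1/32+1/16+\delta<1/10$. Theorem~\ref{thm:main} therefore gives
\begin{equation}\label{eq:learn}
n\ge2^{-38}\frac{m^3}{\eps\rho^2\min\{m,\sigma\}}.
\end{equation}

\begin{proof}[Proofs of Theorems~\ref{thm:probe} and~\ref{thm:circuit}, and the lower bound in Theorem~\ref{thm:recourse}]
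Fix $\omega$. Say that a probe \emph{belongs to $j$} if it names point $j$, point $m+j$, or a position with slot $j$. Its answer then depends on $t$ only through $t_j$. Every probe belongs to at most one index, and the answers to the remaining probes do not depend on $t$.

If the tree for point $i$ makes no probe belonging to $j$ on $S(t,\omega)$, its output is constant in $t_j$. A learner using $s$ probes thus has $\sum_{j:\,j\ne i}\alpha_{ij}\le s$ for each $i$. Part (a) of Theorem~\ref{thm:main} gives \eqref{eq:learn} with $\sigma\le3s$.

If $t,t'$ differ only in coordinate $j$, then $S(t,\omega)$ and $S(t',\omega)$ are $\{j,m+j\}$-neighbors. Recourse $B$ therefore implies the hypothesis of part (b), and $\sigma\le3(1+\sqrt{dB})$.

For a circuit, each input is a function of one probe and hence of at most one coordinate of $t$. Part (c) applies and proves Theorem~\ref{thm:circuit}.

Every accurate learner also needs $n\ge\log(1/(2\delta))/(4\eps)$ \cite[Appendix C.5]{Zhang}. The maximum of two lower bounds is at least half their sum. Finally, the learner of \cite[Theorem 4.1]{Zhang} with blocks of size at most $\lfloor s\rfloor$ uses $s$ probes and $O(d^3/(s\eps\rho^2)+\log(1/\delta)/\eps)$ samples. This completes Theorem~\ref{thm:probe}.
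\end{proof}

\subsection{Coins}
\begin{proof}[Proof of Corollary~\ref{cor:coins}]
Take $p_j=1/2+16\eps t_j\in[1/4,3/4]$. Generate each flip by comparing an independent uniform with $p_j$. On this interval, $\HH(\mathrm{Ber}(p),\mathrm{Ber}(p'))^2\le2(p-p')^2$. We may therefore take $L^2=512n\eps^2$. The average sign error is at most $1/16+0.01<1/10$. Each probe depends on one coordinate of $t$, so parts (a) and (c) of Theorem~\ref{thm:main} apply as above.
\end{proof}

\section{The window learner and public samplers}\label{app:window}
The first lemma is the rounding guarantee of \cite{KORW}. We include a proof to fix the constant.

\begin{lemma}[Periodic rounding]\label{lem:round}
For $y,y'\in[0,1]^d$, we have $\Pr[\mathcal R(y)\ne\mathcal R(y')]\le2\pi\|y-y'\|_2$. If $y_x\in\{0,1\}$, then $\mathcal R(y)_x=y_x$. If $y-y'\in\mathbb Z^d$, then $\mathcal R(y)-\mathcal R(y')=y-y'$.
\end{lemma}
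\begin{proof}
The last two claims follow from $V\in[0,1)^d$ and the periodicity of $g$.

Let $g_0=g\ind_{[0,1]^d}$, which is a probability density. Its square root is Lipschitz, and its derivative in any unit direction has $L_2$ norm $\pi$. Indeed, the cross terms vanish because $\int_0^1\sin(\pi b)\cos(\pi b)\,db=0$. The total variation distance $\Delta$ between $g_0(y+\cdot)$ and $g_0(y'+\cdot)$ is thus at most $\pi\|y-y'\|_2$.

A single proposal is accepted by both runs, with the same integer part, with probability
\[
2^{-d}\sum_{b\in\mathbb Z^d}\int_{[0,1)^d}\min\{g_0(y+v-b),g_0(y'+v-b)\}\,dv=2^{-d}(1-\Delta).
\]
Each run accepts with probability $2^{-d}$, so at least one accepts with probability at most $2^{-d}(1+\Delta)$. Consider the first proposal accepted by either run. The outputs agree with probability at least $(1-\Delta)/(1+\Delta)\ge1-2\Delta$.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:recourse}]
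\textit{Accuracy.} If $z_x\ge2\eta$, then $y_x=1$ and the observed label is kept. The empirical error is therefore at most $4\eta^2d=\eps/2$. A fixed function with true error above $\eps$ has empirical error at most $\eps/2$ with probability at most $e^{-n\eps/8}$. A union bound over $P_d$ and \eqref{eq:budget} give failure probability at most $\delta$.

\textit{Replication.} An unseen point has $y_x=0$. So two runs with equal rounded vectors keep only labels that both have observed, and their outputs coincide.

Let $p_x>0$ be the mass of $x$. Then $(z_x-\sqrt{p_x})^2\le(n_x/n-p_x)^2/p_x$, and the right side has mean at most $1/n$. For independent samples it follows that
\begin{equation}\label{eq:root}
\E\|z-z'\|_2^2\le2d/n.
\end{equation}
Put $\Delta_x=|z_x-z_x'|/\eta$. We always have $|y_x-y_x'|\le\Delta_x/\theta$, and the integral of $|y_x-y_x'|$ over all real $U_x$ equals $\Delta_x$. Hence $\E_{U_x}(y_x-y_x')^2\le\Delta_x^2/\theta$. By Lemma~\ref{lem:round} and Jensen's inequality, the disagreement probability is at most
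\[
2\pi\sqrt{\frac{2d}{n\theta\eta^2}}=\frac{8\pi d}{\sqrt{n\theta\eps}}\le\rho.
\]

\textit{Recourse.} Fix two $T$-neighbors and $x\notin T$. The vectors $y,y'$ agree outside $T$. By Lemma~\ref{lem:round}, the prediction at $x$ can change only if $x$ is open and some point of $T$ is open in at least one of the two samples. These events depend on disjoint sets of the variables $U$. Their probabilities are at most $\theta$ and $4\theta$. Summing over $x$ gives recourse $4\theta^2d$.

For $B\ge1/d$, take $\theta=\frac12\sqrt{B/d}$. For $B<1/d$, use blocks of size one, which have recourse zero. Both choices give the stated rate.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sampler}]
We turn a sampler into a learner with $\eps=1/16$. With $z$ and $\eta$ as in Section~\ref{sec:window}, put $y_x=\min\{1,z_x/\eta\}$ and $p_x=\sin^2(\pi y_x/2)$. Predict one at $x$ exactly when the sampler outputs one there and label one was observed.

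Except with probability $\zeta$, the sampled vector lies in the support of $\mathrm{Ber}(p)$. It is then zero at unseen points and one wherever $z_x\ge\eta$. The accuracy argument above bounds the failure probability by $2^de^{-n/128}+\zeta$. Since $\HH(\mathrm{Ber}(p),\mathrm{Ber}(p'))\le(\pi/2)\|y-y'\|_2$, inequality \eqref{eq:root} bounds disagreement by $8\pi Dd/\sqrt n+3\zeta$.

The learner is therefore valid at $\delta=\rho=10^{-4}$ with $n=O(D^2d^2)$. It needs one more probe than the sampler, or one more gate and layer. Theorems~\ref{thm:probe} and~\ref{thm:circuit} give the two lower bounds on $D$.

For the upper bound, split the coordinates into $O(d/s)$ blocks of size at most $s$. Sample each block independently with shared exponential clocks. These have the exact output law and disagree with probability at most twice the total variation distance \cite[Lemma D.1]{Zhang}. Let $\HH_b$ be the Hellinger distance in block $b$, and let $\HH$ be the full distance. We may assume $\HH\le1$. The identity $1-\HH^2/2=\prod_b(1-\HH_b^2/2)$ then gives $\sum_b\HH_b^2\le2\HH^2$. The total disagreement is at most $2\sum_b\HH_b=O(\sqrt{d/s})\,\HH$.
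\end{proof}

\end{document}
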